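# What It Costs to Square Circuits Without Squaring Them

Claude

*Autonomous unpublished manuscript*

## Abstract

Squared circuits owe their expressiveness to interference, and they pay for it when marginalizing. Orthogonality was recently proposed as a relaxation of determinism that removes this overhead while keeping the interference. We determine what it gives up. Repeating each variable a constant number of times is essentially free for a squared circuit. After such a repetition, circuits that obtain all their marginals from orthogonality are only as succinct as *deterministic* circuits. If approximation and latent variables are allowed, they are polynomially equivalent to *monotone* circuits. As a consequence, some polynomial-size matrix-product states cannot be approximated by such circuits of size $2^{o(n)}$, at any fixed total variation error below one. For exact representation, orthogonality for a single marginal already costs $2^{\Omega(n)}$. We also give a linear-size squared circuit with linear-time marginals that is far from all subexponential positive unital circuits and marginalizable unitary circuits, and we show that these two families are incomparable. All bounds are unconditional and allow arbitrary variable decompositions.

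## 1 Introduction

A circuit $c$ with complex parameters defines a distribution $p_c\propto|c|^2$. These *squared circuits* include tensor-network Born machines (Glasser et al., 2019). Because their terms can cancel, they can be exponentially smaller than monotone probabilistic circuits (PCs) (Loconte et al., 2024; 2025). The same cross terms make marginalization quadratic for structured-decomposable circuits and #P-hard in general (Vergari et al., 2021).

Determinism removes the cross terms, but the square of a deterministic circuit is just a monotone PC. Loconte, Javaloy and Vergari (2026) proposed a middle way: cross terms may be present, provided they vanish once a variable is summed out. Imposed on units, this *orthogonality* gives marginals in linear time. Imposed on layers, it leads to *unitary* circuits, which extend tensor-network canonical forms beyond a single variable decomposition.

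How much of the power of squaring survives? Loconte et al. (2026) show that semi-unitary weights alone cost nothing. They conjecture that orthogonality costs superpolynomial size, and they ask how their families compare with positive unital circuits (PUnCs) (Zuidberg Dos Martires, 2025). The usual lower-bound arguments do not apply directly, since these circuits need be neither monotone nor structured-decomposable.

**Contributions.** **(i)** We show that orthogonality for all marginals *is* determinism whenever the support has minimum distance three (§3). **(ii)** We show that, after repeating variables, approximation and latent variables raise its power only to that of monotone PCs. With a new separation between squared and monotone circuits, this gives a $2^{\Omega(n)}$ lower bound at any fixed error below one (§4). **(iii)** We prove a $2^{\Omega(n)}$ lower bound when only one marginal is required (§5). **(iv)** We prove exponential lower bounds for unitary circuits and for non-structured PUnCs, and show that they are incomparable (§6).

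This establishes the conjectured separation for every condition of Loconte et al. (2026) except the weakest. That condition, plain orthogonality, yields only the partition function, and we do not settle it here.

## 2 From Squared Circuits to Orthogonal Ones

All variables have finite domains, and the distance between distributions is total variation.

**Definition 1 (Circuit).** A *circuit* is a directed acyclic graph of input, sum and product units. Input units compute arbitrary univariate complex functions, and sums have nonzero complex weights. A unit $u$ computes a function $c_u$ of the variables in its scope $\mathrm{sc}(u)$. All circuits are *smooth* (the inputs of a sum have equal scopes) and *decomposable* (the inputs of a product have disjoint scopes). The size $|c|$ counts units and edges.

We call $p_c=|c|^2/\sum_x|c(x)|^2$ the *Born distribution* of $c$. A *monotone PC* has non-negative weights and input functions, and represents the distribution proportional to its output. A circuit is *deterministic* if the inputs of every sum have disjoint supports. A matrix-product state (MPS) of rank $R$ over $n$ variables is a circuit of size $O(nR^2)$.

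**Definition 2 (Orthogonality; Loconte et al., 2026).** A circuit is $\mathbf Z$-*orthogonal* if, at every sum unit whose scope meets $\mathbf Z$, any two distinct inputs $i,j$ satisfy
$$\sum_z c_i(y,z)\,c_j(y,z)^*=0\qquad\text{for all }y.$$
Here $z$ assigns the variables of the scope that lie in $\mathbf Z$, and $y$ assigns the others. We call a circuit *fully orthogonal* if it is $\{X\}$-orthogonal for every variable $X$, or equivalently $\mathbf Z$-orthogonal for every $\mathbf Z$.

Write $m_u(y)=\sum_z|c_u(y,z)|^2$. In a $\mathbf Z$-orthogonal circuit,
$$m_u=\sum_i|w_{u,i}|^2m_i\quad\text{at sums meeting }\mathbf Z,\qquad m_u=\prod_i m_i\quad\text{at products}.\tag{1}$$
This is the linear-time algorithm of Loconte et al. (2026, App. A.1). Equation (1) involves no subtraction, and this is the source of most of our lower bounds.

**Unitary circuits.** A *tensorized* circuit groups its units into input layers, Hadamard or Kronecker product layers, and sum layers. A sum layer applies a matrix $W$ to the concatenation of its inputs. Loconte et al. (2026) consider four conditions.

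- **(U1)** The functions in all input layers over a variable together form an orthonormal family.
- **(U2)** At each sum layer, for *some* variable in its scope, distinct inputs use disjoint sets of input layers over that variable.
- **(U3)** Each weight matrix satisfies $WW^\dagger=I$.
- **(U4)** The property in (U2) holds for *every* variable in the scope.

Conditions (U1–3) make $|c|^2$ normalized, and (U1–4) make all marginals tractable.

**Positive unital circuits.** A PUnC is a smooth and decomposable circuit whose units output positive semidefinite (PSD) matrices. Products are Kronecker products, and sums add completely positive images of their inputs. The distribution is $\operatorname{tr}(\rho\,O(x))$, where $O$ is the output and $\rho$ is PSD. We count matrix dimensions in the size. PUnCs subsume monotone PCs, structured squared circuits and sums of compatible squares (Zuidberg Dos Martires, 2025).

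**Repetition.** We write $p^{(r)}$ for the distribution obtained by sampling from $p$ and outputting $r$ copies of every variable. In a squared circuit over domains of size $q$, it suffices to replace each input function $f$ by
$$\sum_a f(a)\,[X^{1}=a]\cdots[X^{r}=a].\tag{2}$$
This multiplies the size by $O(qr)$, and the rank of an MPS by at most $q$.

## 3 When Orthogonality Collapses to Determinism

Orthogonality in a variable $X$ lets interference move probability between assignments that differ only in $X$. If the support is spread out, there is nowhere to move it.

**Theorem 1.** *Let $c\not\equiv0$ be fully orthogonal, and suppose that any two assignments in its support differ in at least three variables. Then $c$ is deterministic once its identically zero units are pruned and its univariate sub-circuits are merged into input units.*

We prove it in App. A.2. The constant three is optimal. The circuit $\prod_v1+\prod_v(-1)^{x_v}$ is fully orthogonal and not deterministic, and its support has minimum distance two.

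The hypothesis holds for common constraints in neurosymbolic learning (Ahmed et al., 2022). Distinct permutation matrices differ in at least four entries. Distinct simple paths between two vertices of a simple graph differ in at least three edges. On such supports, orthogonality offers nothing beyond determinism.

**Corollary 1.** *Over domains of bounded size, the smallest fully orthogonal circuit with Born distribution $p^{(3)}$ has the same size, up to constant factors, as the smallest deterministic monotone PC for $p$. In particular, the Born distribution of some rank-4 MPS over $3n$ bits requires fully orthogonal circuits of size $\Omega(2^{n/4})$.*

## 4 From Exact to Approximate Representation

A learned model need not have exactly the right support, and it may use latent variables. We next measure how much this freedom helps.

**Theorem 2.** *Let $p$ be a distribution on $[q]^n$ with $q\ge2$, and let $\varepsilon\ge0$. Let $c$ be a fully orthogonal circuit, possibly with additional latent variables, such that the visible marginal of $p_c$ is within $\varepsilon$ of $p^{(q)}$. Then some monotone PC of size $O(|c|)$ is within $\varepsilon$ of $p$. Conversely, a monotone PC of size $s$ within $\varepsilon$ of $p$ yields such a circuit $c$ of size $O(s^2+q^2s)$.*

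Thus *every* superpolynomial advantage of squared circuits over monotone PCs becomes an advantage over fully orthogonal circuits. The separations of Loconte et al. (2024) concern exact representation. The next one holds at any fixed error below one, and needs only a shallow squared mixture.

**Theorem 3.** *For every $\varepsilon>0$ there are constants $q,k$ and $\gamma>0$ such that the following holds for infinitely many $n$. Some $\psi\colon[q]^n\to\mathbb R$ is a sum of $O(n^k)$ fully factorized functions, and $p_\psi$ has distance at least $1-\varepsilon$ from every monotone PC of size at most $2^{\gamma n}$.*

Both theorems are proved in Apps. A.3 and A.4. A sum of $R$ fully factorized functions is an MPS of rank $R$, so Eq. (2) gives our main lower bound.

**Corollary 2.** *For every $\varepsilon>0$ there are MPSs of polynomial rank, over $n$ variables with bounded domains, whose Born distributions cannot be approximated within $1-\varepsilon$ by fully orthogonal circuits of size $2^{o(n)}$. This remains true with latent variables.*

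Explicit squaring computes every marginal of these MPSs in polynomial time. Avoiding it through full orthogonality therefore trades a quadratic overhead for an exponential one.

## 5 The Cost of a Single Marginal

An application may need only one marginal, chosen in advance. Definition 2 then leaves all sub-circuits over the retained variables unconstrained. One of them could compute the entire marginal, so the argument for Theorem 2 no longer applies. Nevertheless, the cost of exact representation remains exponential.

Let $H=([n],E)$ be a cubic bipartite expander, and let $e(y)=\sum_{uv\in E}y_uy_v$ for $y\in\{0,1\}^n$. The function
$$\psi(y,z)=\bigl(1-e(y)\bigr)\,[z=y]\tag{3}$$
is an MPS of rank $O(n)$ over $2n$ bits $\mathbf Y\cup\mathbf Z$.

**Theorem 4.** *Every $\mathbf Z$-orthogonal circuit with the same support as $\psi$ has size $2^{\Omega(n)}$.*

The bound holds for all magnitudes and phases on the support. It is optimal up to the constant in the exponent. The proof in App. A.5 combines a covering argument for the constrained part of the circuit with a rank argument for the unconstrained part.

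## 6 From Orthogonality to Unitarity

Unitary circuits allow interference within a layer, and they include all MPSs. Their limitation concerns interference between *different* variable decompositions. Split the edges of $H$ into perfect matchings $M_1,M_2,M_3$, and let
$$\sigma_j(x)=\prod_{uv\in M_j}(-1)^{x_ux_v},\qquad x\in\{0,1\}^n.$$
Each $\sigma_j$ is a rank-2 MPS in its own variable order.

Since small domains leave little room for (U1), we also allow a model to *enlarge the domains*. Each visible bit is then a fixed function of a variable with an arbitrary finite domain.

**Theorem 5.** *Let $p\propto(\sigma_1+\sigma_2+\sigma_3)^2$. Then $p^{(2)}$ is the Born distribution of a circuit of size $O(n)$, and each of its marginals takes $O(n)$ arithmetic operations. For some $\gamma>0$, it has distance at least $\frac14-2^{-\Omega(n)}$ from the distribution of every model of size at most $2^{\gamma n}$ of the following kinds, even with enlarged domains:*

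1. *PUnCs;*
2. *squares of fully orthogonal circuits;*
3. *squares of tensorized circuits satisfying (U1) and (U4).*

Hence neither orthogonality nor PUnCs account for all squared circuits with fast marginals. The same technique settles the comparison between unitary circuits and PUnCs.

**Theorem 6.** *Squared circuits satisfying (U1–4) and PUnCs are exponentially incomparable.*

1. *Over domains of size four, some circuit of size $O(n)$ satisfies (U1–4), and its Born distribution has distance at least $\frac12-2^{-\Omega(n)}$ from every PUnC of size at most $2^{\gamma n}$.*
2. *Over binary domains, some monotone PC of size $O(n)$ requires size $2^{\Omega(n)}$ as the square of a circuit satisfying (U1–4).*

Finally, we drop (U4) and keep only the conditions used for normalization. The next result also covers the *regular orthogonal* circuits of Loconte et al. (2026), which correspond to one unit per layer.

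**Theorem 7.** *For even $n$, some function on $\{0,1\}^n$ has a monotone circuit of size $O(n^3)$, while every tensorized circuit computing it under (U1) and (U2) has size $\Omega(2^{n/8})$.*

We prove Theorems 5 and 6 in App. A.6, and Theorem 7 in App. A.7.

## 7 Conclusion and Future Work

Fully orthogonal circuits can use interference, but a constant amount of redundancy in the data removes its benefit. What remains is determinism for exact representation, and monotonicity once latent variables are allowed. Layer-wise unitarity keeps more, and can exceed every PUnC. It still misses simple squared circuits with linear-time marginals.

Theorem 5 suggests another design principle: arrange for the cross terms to be tractable in pairs, without forcing them to vanish. Whether such architectures can be learned effectively is a natural next question.

## References

- K. Ahmed, S. Teso, K.-W. Chang, G. Van den Broeck, A. Vergari. Semantic probabilistic layers for neuro-symbolic learning. *NeurIPS*, 2022.
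- A. Ambainis, L. Schulman, A. Ta-Shma, U. Vazirani, A. Wigderson. The quantum communication complexity of sampling. *SIAM J. Comput.*, 2003.
- S. Bova, F. Capelli, S. Mengel, F. Slivovsky. Knowledge compilation meets communication complexity. *IJCAI*, 2016.
- B. Cavalar, T. Fabris, P. Mukhopadhyay, S. Srinivasan, A. Yehudayoff. Negations are powerful even in small depth. 2026.
- A. Chakrabarti, O. Regev. An optimal lower bound on the communication complexity of Gap-Hamming-Distance. *SIAM J. Comput.*, 2012.
- I. Glasser, R. Sweke, N. Pancotti, J. Eisert, I. Cirac. Expressive power of tensor-network factorizations for probabilistic modeling. *NeurIPS*, 2019.
- J. Gonçalves, P. Zuidberg Dos Martires. Mapping the succinctness of non-monotone probabilistic circuits. arXiv:2612.18359, 2026.
- S. Hoory, N. Linial, A. Wigderson. Expander graphs and their applications. *Bull. AMS*, 2006.
- V. Kaibel, S. Weltge. A short proof that the extension complexity of the correlation polytope grows exponentially. *Discrete Comput. Geom.*, 2015.
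- J. Leland, Y. Choi. On the hardness of approximating distributions with tractable probabilistic models. *NeurIPS*, 2025.
- L. Loconte, A. Sladek, S. Mengel, M. Trapp, A. Solin, N. Gillis, A. Vergari. Subtractive mixture models via squaring: representation and learning. *ICLR*, 2024.
- L. Loconte, S. Mengel, A. Vergari. Sum of squares circuits. *AAAI*, 2025.
- L. Loconte, A. Javaloy, A. Vergari. How to square tensor networks and circuits without squaring them. *ICLR*, 2026. arXiv:2512.17090.
- J. Martens, V. Medabalimi. On the expressive efficiency of sum product networks. arXiv:1411.7717, 2014.
- R. Peharz, R. Gens, F. Pernkopf, P. Domingos. On the latent variable interpretation in sum-product networks. *IEEE TPAMI*, 2017.
- R. Raz, A. Yehudayoff. Balancing syntactically multilinear arithmetic circuits. *Comput. Complexity*, 2008.
- A. Sherstov. The communication complexity of gap Hamming distance. *Theory of Computing*, 2012.
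- J. Simon, M. Szegedy. A new lower bound theorem for read-only-once branching programs and its applications. *Advances in Computational Complexity Theory*, 1993.
- A. Vergari, Y. Choi, A. Liu, S. Teso, G. Van den Broeck. A compositional atlas of tractable circuit operations for probabilistic inference. *NeurIPS*, 2021.
- B. Wang, G. Van den Broeck. On the relationship between monotone and squared probabilistic circuits. *AAAI*, 2025.
- P. Zuidberg Dos Martires. A quantum information theoretic approach to tractable probabilistic models. arXiv:2506.01824, 2025.

# Appendix

## A Proofs

**Assumptions.** We take products to be binary. Splitting larger products changes no sum unit or sum layer and increases the size by a constant factor. In asymptotic statements, $n$ is sufficiently large.

### A.1 Heavy Paths and Separated Edges

Fix a set $\mathbf Y$ of $n$ variables. A cut $(S,\bar S)$ of $\mathbf Y$ is *balanced* if both sides have at least $n/4$ variables. A unit is *large* if its scope contains more than $3n/4$ variables of $\mathbf Y$.

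At each product, designate as *heavy* an input with at least as many variables of $\mathbf Y$ as the other. A *heavy path* starts at the output, takes any input at a sum and the heavy input at a product, and stops at the first unit that is not large. That unit has between $3n/8$ and $3n/4$ variables of $\mathbf Y$, so it defines a balanced cut.

For such a path $\pi$, let $c_\pi$ be the product of its weights, its final unit, and the non-heavy inputs of the products it passes through. Distributivity gives
$$c=\sum_\pi c_\pi=\sum_u c_u\,g_u.\tag{4}$$
The second sum groups paths by their final unit $u$, and $g_u$ depends only on variables outside $\mathrm{sc}(u)$. The identity also holds if paths stop earlier at designated units, and it applies to layers in the same way.

For a monotone PC, all factors in (4) are non-negative. If it is also deterministic, the terms have disjoint supports, since distinct paths diverge at a sum.

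Fix an infinite family of cubic bipartite graphs $H=([n],E)$ with edge expansion bounded below (Hoory et al., 2006). For an edge $e$, let $N[e]$ consist of its endpoints and their neighbours, so $|N[e]|\le6$. Call edges *separated* if these sets are pairwise disjoint.

A balanced cut has $\Omega(n)$ edges, and each set $N[e]$ meets only $O(1)$ others. Greedy selection therefore gives a constant $\kappa>0$ such that
$$\text{every balanced cut is crossed by }t=\lceil\kappa n\rceil\text{ separated edges.}\tag{5}$$

### A.2 Orthogonality on Spread-Out Supports

**Proof of Theorem 1.** Delete all identically zero units, and then all units that no longer feed the output. Merge univariate sub-circuits into input units. Call a set *spread* if its elements pairwise differ in at least three variables. We show from the output downwards that every unit has spread support and every sum is deterministic.

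**Case (i): product units.** The support is the Cartesian product of the nonempty supports of the inputs. If it is spread, so is each factor.

**Case (ii): sum units.** Let $c_u=\sum_iw_ic_i$ have spread support. Its scope has at least two variables. A *line* is a set of assignments obtained by varying one variable and fixing the others. For every line $L$, full orthogonality gives
$$\sum_{x\in L}|c_u(x)|^2=\sum_i|w_i|^2\sum_{x\in L}|c_i(x)|^2.$$
Suppose $c_i(x)\ne0$. Then every line through $x$ meets $\operatorname{supp}c_u$. If $c_u(x)=0$, two lines in different directions would give two support points at distance two. Hence
$$\operatorname{supp}c_i\subseteq\operatorname{supp}c_u,\tag{6}$$
and every input has spread support.

A line through $x\in\operatorname{supp}c_u$ contains no other point of this support. By (6), orthogonality on that line reduces to $c_i(x)c_j(x)^*=0$ for $i\ne j$. So $u$ is deterministic. ∎

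**Proof of Corollary 1.** Given a deterministic monotone PC for $p$, take square roots of its weights and input functions, and apply (2). The result is deterministic, hence fully orthogonal, and has Born distribution $p^{(3)}$.

Conversely, let $c$ be fully orthogonal with Born distribution $p^{(3)}$, and apply Theorem 1. Taking squared moduli of weights and input functions gives a deterministic monotone PC for $p^{(3)}$. Sum out the second and third copies at its input units. We check that this preserves determinism.

By (6) and induction from the output, each unit $u$ has an assignment $w$ outside its scope with $\operatorname{supp}c_u\times\{w\}\subseteq\operatorname{supp}c$. Points of $\operatorname{supp}c$ are determined by their first copies. Projection to the first copies is therefore injective on $\operatorname{supp}c_u$, so the supports of the inputs of a sum stay disjoint.

For the lower bound, let $r_v$ be the $v$-th prime, and take $p\propto g^2$ with $g(x)=1+\prod_vr_v^{x_v}$. This is a rank-2 MPS, and it has rank at most four after repetition. Across any cut, $g=1+a(x_S)b(x_{\bar S})$ with $a$ and $b$ injective. Every $2\times2$ minor equals $(a-a')(b-b')\ne0$.

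By (4), a deterministic PC of size $s$ partitions the cube into at most $s$ balanced rectangles. On each of them $p$, and hence $g$, has rank one. Each rectangle thus has one row or one column, and at most $2^{3n/4}$ points. So $s\ge2^{n/4}$. ∎

### A.3 Repetition Reduces Orthogonality to Monotonicity

**Proof of Theorem 2.** For each original variable, keep one of its $q$ copies, uniformly and independently. Let $\mathbf Y$ be the kept variables. Let $\mathbf Z$ be all others, including the latent ones. A fixed scope of size $k$ lies inside $\mathbf Y$ with probability at most $q^{-k}$. Hence some choice satisfies
$$\sum_{u:\ \mathrm{sc}(u)\subseteq\mathbf Y}q^{|\mathrm{sc}(u)|}\le|c|.$$

Fix this choice. For each unit with scope inside $\mathbf Y$, represent $|c_u|^2$ by a complete decision tree. This is a monotone PC of size $O(q^{|\mathrm{sc}(u)|})$. For the other units, compute $m_u$ by (1). Units with scope inside $\mathbf Z$ become non-negative constants, which we absorb into weights.

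The result is a smooth and decomposable monotone PC of size $O(|c|)$ for the $\mathbf Y$-marginal of $p_c$. The $\mathbf Y$-marginal of $p^{(q)}$ is $p$, and marginalization does not increase distance.

For the converse we use the latent-variable construction of Peharz et al. (2017). Give each sum unit $u$ a variable $L_u$, and multiply its $i$-th input by $[L_u=i]$, for $i\ge1$. Restore smoothness with factors $[L_v=0]$ for missing latent variables. Decomposability is preserved, since the two sub-circuits of a product share no sum unit.

This gives a deterministic PC of size $O(s^2)$ with the original PC as its marginal. Take square roots and apply (2) to the visible variables. Repetition preserves distance. ∎

### A.4 Monotone PCs Cannot Approximate Squared Mixtures

Let $\mu$ be the standard Gaussian measure on $\mathbb R^n$. Fix $\theta\in(0,1)$, and define
$$Q(x)=|E|^{-1/2}\sum_{uv\in E}x_ux_v,\qquad \eta=\frac{\theta\sqrt\kappa}{10},\qquad \mathcal E=\{x:|Q(x)|\le\eta\}.$$
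A squared polynomial in $Q$ can concentrate on $\mathcal E$. We first show that a product measure with moderate densities cannot.

**Lemma A.1.** *There is $\gamma=\gamma(\theta)>0$ with the following property. Let $(S,\bar S)$ be balanced. Let $\alpha,\beta$ be measures of mass at most one on $\mathbb R^S,\mathbb R^{\bar S}$, with densities at most $K=2^{2\gamma n}$ relative to the Gaussian measures. Then $(\alpha\times\beta)(\mathcal E)\le\theta$.*

*Proof.* Write $Q(a,b)=|E|^{-1/2}\langle Aa,b\rangle+Q_S(a)+Q_{\bar S}(b)$, where $A$ is the adjacency matrix of the cut. Let $u_iv_i$ be the $t$ edges from (5), with $u_i\in S$.

We claim that, for a standard Gaussian $a$ and any affine subspace $W$ of dimension at most $t/2$,
$$\Pr\bigl[\operatorname{dist}(Aa,W)\le\sqrt t/2\bigr]\le e^{-t/32}.\tag{7}$$
Condition on all coordinates of $a$ except $a_{u_1},\dots,a_{u_t}$, and project $Aa$ to the coordinates $v_1,\dots,v_t$. The edges are separated, so the projection is a translated standard Gaussian in $\mathbb R^t$. Its squared distance to the projection of $W$ stochastically dominates $\chi^2_d$ for some $d\ge t/2$. The bound $\Pr[\chi_d^2\le d/2]\le e^{-d/16}$ gives (7).

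Set $\ell=\lfloor t/(64\ln(2/\theta))\rfloor\le t/2$ and $\rho=(\alpha\times\beta)(\mathcal E)$. By Hölder's inequality,
$$\rho^{\ell+1}\le(\alpha^{\ell+1}\times\beta)\bigl\{(a_0,\dots,a_\ell,b):(a_j,b)\in\mathcal E\text{ for all }j\bigr\}.$$
Call $(a_0,\dots,a_\ell)$ *degenerate* if some $Aa_j$, $j\ge1$, is within $\sqrt t/2$ of the affine hull of its predecessors. By (7), degenerate tuples have measure at most $\ell Ke^{-t/32}$.

Fix any other tuple. Subtracting the condition for $a_0$ from that for $a_j$ cancels $Q_{\bar S}(b)$. It confines $\langle A(a_j-a_0),b\rangle$ to a fixed interval of length $4\eta\sqrt{|E|}$. For Gaussian $b$, this linear form has standard deviation at least $\sqrt t/2$ given the preceding ones. Its conditional probability of lying in the interval is thus at most $4\eta\sqrt{|E|/t}\le\theta/2$. Therefore
$$\rho^{\ell+1}\le\ell Ke^{-t/32}+K(\theta/2)^\ell\le2K(\theta/2)^\ell,$$
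where we used $e^{-t/64}\le(\theta/2)^\ell$ and $\ell e^{-t/64}\le1$.

Since $\ell=\Omega(n)$, we can choose $\gamma$ so that $K\le2^{\ell/2}$. The right-hand side is then at most $\theta^{\ell+1}$. ∎

**Proof of Theorem 3.** Assume $\varepsilon<1$ and take $\theta=\varepsilon/3$. Split $\mathbb R$ into $q$ intervals of equal Gaussian measure. Identify a distribution on $[q]^n$ with the measure on $\mathbb R^n$ that has the same cell masses and whose $\mu$-density is constant on each cell. This preserves distances and product structure.

**The squared mixture.** Diagonalizing the traceless form $Q$ gives $Q=\sum_i\lambda_i(g_i^2-1)$, with independent standard Gaussians $g_i$. Here $2\sum_i\lambda_i^2=1$ and $\max_i|\lambda_i|=O(n^{-1/2})$. All cumulants of order at least three tend to zero. Hence $Q$ converges to a standard Gaussian $G$ in distribution and in every moment.

Polynomials are dense in Gaussian $L^2$. We can therefore fix a real polynomial $P$, of some degree $k$, with
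$$\mathbb E\,P(G)^2=1,\qquad\mathbb E\bigl[P(G)^2\,\mathbf 1_{|G|>\eta}\bigr]<\varepsilon/4.$$

Let $\bar x_v$ be the Gaussian mean of the interval containing $x_v$, and let $\bar Q=Q(\bar x)$. Then $\bar Q$ is the conditional expectation of $Q$ given the cell. So each of its moments is bounded uniformly in $n$ and $q$. Moreover,
$$\|Q-\bar Q\|_2^2=1-(\mathbb E\,\bar x_v^2)^2\longrightarrow0\qquad(q\to\infty)$$
uniformly in $n$. By Hölder's inequality and the moment bounds, $\|P(Q)-P(\bar Q)\|_2$ also tends to zero uniformly in $n$.

Set $\psi=P(\bar Q)$. Expanding the powers of $\bar Q$ gives $O(n^k)$ fully factorized terms. For a sufficiently large constant $q$, we have $p_\psi(\mathcal E)\ge1-\varepsilon/3$, and the $\mu$-density of $p_\psi$ has bounded $L^2$ norm.

**The monotone PC.** By (4), a monotone PC of size $s\le2^{\gamma n}$ represents a mixture $\tilde p$ of at most $s$ product measures $\alpha_i\times\beta_i$ across balanced cuts. Let $\mathcal H$ be the set of points at which some $\alpha_i$ or $\beta_i$ has density above $K$.

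Markov's inequality gives $\mu(\mathcal H)\le2s/K=o(1)$. By Cauchy–Schwarz, $p_\psi(\mathcal H)=o(1)$. Restrict each factor to the set where its density is at most $K$, and apply Lemma A.1. This yields
$$\tilde p(\mathcal E\setminus\mathcal H)\le\varepsilon/3,\qquad\text{while}\qquad p_\psi(\mathcal E\setminus\mathcal H)\ge1-\varepsilon/3-o(1).$$
The distance is therefore at least $1-\varepsilon$. ∎

### A.5 A Lower Bound for One Marginal

We use the following result of Kaibel and Weltge (2015). Let $\mathcal R$ be a family of pairs $(A,B)$ of disjoint subsets of $F$. If $|A\cap B'|\ne1$ for all $(A,B),(A',B')\in\mathcal R$, then $|\mathcal R|\le2^{|F|}$.

Let $\mathcal I=\{y:e(y)=0\}$ be the set of independent sets of $H$. Since $H$ is bipartite, $|\mathcal I|\ge2^{n/2}$.

**Lemma A.2.** *A balanced rectangle containing no $y$ with $e(y)=1$ contains at most a $(63/64)^t$ fraction of $\mathcal I$.*

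*Proof.* Take the edges from (5). Call such an edge $e$ *free* in $y$ if $y$ vanishes on $N[e]\setminus e$. Let $F(y)$ be the set of free edges.

Partition $\mathcal I$ by the set $F=F(y)$ and the values outside the endpoints of $F$. Each class has $3^{|F|}$ elements. They correspond to disjoint pairs $(A,B)$, recording which endpoints in $S$ and in $\bar S$ equal one. Combining the $S$-part of $(A,B)$ with the $\bar S$-part of $(A',B')$ gives an assignment with $e(y)=|A\cap B'|$. So the rectangle contains at most a $(2/3)^{|F|}$ fraction of the class.

Now let $y$ be uniform in $\mathcal I$. Given its values outside $N[e]$, there are at most $64$ completions, and three of them make $e$ free. Since the sets $N[e]$ are disjoint,
$$\mathbb E\,(2/3)^{|F(y)|}\le\Bigl(1-\tfrac13\cdot\tfrac3{64}\Bigr)^t.\qquad∎$$

**Proof of Theorem 4.** Use heavy paths with respect to $\mathbf Y$, but also stop at any large unit whose scope avoids $\mathbf Z$. Call these final units *unconstrained*, and the other final units *balanced*. Every sum that a path passes through meets $\mathbf Z$. Unrolling (1) therefore gives
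$$\sum_z|c(y,z)|^2=\sum_\pi\sum_z|c_\pi(y,z)|^2.\tag{8}$$

**Balanced units.** The paths ending at a balanced unit $u$ contribute $m_u(y_S)h_u(y_{\bar S})$ to (8), where $S=\mathrm{sc}(u)\cap\mathbf Y$ and $h_u\ge0$. The support $R_u$ of this term is a balanced rectangle. It avoids $e(y)=1$, since the left-hand side of (8) vanishes there.

If $|c|>\frac12(64/63)^t$, we are done. Otherwise, Lemma A.2 gives a set $\mathcal I'\subseteq\mathcal I$ of at least $2^{n/2-1}$ points outside every $R_u$. For $y\in\mathcal I'$, each path ending at a balanced unit has $c_\pi(y,\cdot)\equiv0$.

**Unconstrained units.** For $y\in\mathcal I'$, Eq. (4) now reads
$$c(y,z)=\sum_{u\text{ unconstrained}}c_u\bigl(y_{\mathrm{sc}(u)}\bigr)\,g_u\bigl(y_{\mathbf Y\setminus\mathrm{sc}(u)},z\bigr).$$
Each $g_u$ depends on fewer than $n/4$ bits of $y$. The functions $c(y,\cdot)$ with $y\in\mathcal I'$ thus span a space of dimension at most $|c|\,2^{n/4}$.

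By (3), each of these functions is nonzero exactly at $z=y$. They are therefore linearly independent, and $|c|\ge2^{n/4-1}$. ∎

### A.6 Unitary Circuits and Positive Unital Circuits

Call a distribution an *$s$-mixture* if it is a convex combination of at most $s$ distributions, each having matrix rank at most $s$ across its own balanced cut.

**Lemma A.3.** *(a) Any marginal of a PUnC of size $s$ on $n\ge4$ variables is an $s^2$-mixture.*

*(b) Let $c$ be a circuit over $n$ pairs of variables, with $|c|<2^{3n/4}$. Suppose that it is fully orthogonal, or satisfies (U1) and (U4). Then one can keep one variable from each pair so that the marginal of $p_c$ is a $|c|^2$-mixture.*

*Proof.* (a) Sum out the other variables at the input units, which remain PSD. Expand along heavy paths. Once the variables outside the final unit $u$ are fixed, every step of a path is a positive linear map. The paths ending at $u$ therefore contribute
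$$\operatorname{tr}\bigl(O_u(y_S)\,E_u(y_{\bar S})\bigr),$$
with both matrices PSD. This function is non-negative and has rank at most $s^2$. Normalizing the nonzero terms gives the mixture.

(b) In the fully orthogonal case, regard each unit as a layer. Keep a uniformly random variable from each pair, and let $\mathbf Z$ be the others. A fixed scope with more than $3n/4$ variables avoids $\mathbf Z$ with probability at most $2^{-3n/4}$. For some choice, then, every large layer meets $\mathbf Z$.

For a layer $\ell$, set $O_\ell(y)=\sum_z\ell(y,z)\ell(y,z)^\dagger$. At a large sum layer, the cross terms between distinct inputs vanish. Under full orthogonality this is the definition. Under (U1) and (U4), expand both inputs into products of input functions and sum over one variable of $\mathbf Z$, as in Loconte et al. (2026, App. A.6). Thus
$$O_\ell=\sum_iW_i\,O_{\ell_i}\,W_i^\dagger,$$
where the $W_i$ are the blocks of the weight matrix. At a product layer, $O_\ell$ is the Kronecker or Hadamard product of the input matrices. All these operations preserve positivity, so the expansion in (a) applies. ∎

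Applying a fixed function to each variable maps $s$-mixtures to $s$-mixtures. Lemma A.3 therefore also covers enlarged domains.

**Lemma A.4.** *Let $p$ be a distribution on $\Omega^n$ with $p\le9|\Omega|^{-n}$, and let $\mathcal G\subseteq\Omega^n$. Suppose that, for every balanced cut, some function $\tau\colon\Omega^n\to\{\pm1\}$ equals one on $\mathcal G$ and has operator norm at most $2^{-t/3}|\Omega|^{n/2}$ as a matrix across the cut. Then, for $s=2^{\kappa n/10}$, every $s$-mixture has distance at least $p(\mathcal G)-\frac12-2^{-\Omega(n)}$ from $p$.*

*Proof.* Consider a component $p_i$ as a matrix across its cut, with marginals $\alpha,\beta$. Discard zero rows and columns. By Cauchy–Schwarz, the matrix with entries $p_i(a,b)/\sqrt{\alpha(a)\beta(b)}$ has operator norm at most one. Its rank is at most $s$, so its nuclear norm is at most $s$.

Obtain $p_i'$ by zeroing the rows and columns whose marginal exceeds $s^2$ times the uniform value. Rescaling shows that $p_i'$ has nuclear norm at most $s^3|\Omega|^{-n/2}$. By duality of the nuclear and operator norms,
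$$p_i'(\mathcal G)\le\sum_xp_i'(x)\,\frac{1+\tau(x)}2\le\frac12+s^3\,2^{-t/3}=\frac12+2^{-\Omega(n)}.$$

Let $\mathcal H$ be the union of the zeroed rows and columns over all components. Its uniform measure is at most $2/s$, so $p(\mathcal H)\le18/s$. The mixture gives $\mathcal G\setminus\mathcal H$ probability at most $\frac12+2^{-\Omega(n)}$, whereas $p$ gives it at least $p(\mathcal G)-18/s$. ∎

We apply this lemma to products of the $\sigma_j$. Up to row and column signs, such a product has matrix $(-1)^{a^\top Ab}$, where $A$ records its edges across the cut. If $r$ of these edges are separated, then $A$ contains an $r\times r$ identity submatrix and has rank at least $r$ over $\mathbb F_2$. Orthogonality of characters gives
$$\bigl\|\bigl((-1)^{a^\top Ab}\bigr)_{a,b}\bigr\|=2^{(n-\operatorname{rank}A)/2}\le2^{(n-r)/2}.\tag{9}$$

**Proof of Theorem 5.** The size bound follows from (2). Evidence on the copies is either inconsistent or reduces to evidence on $x$. Moreover,
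$$(\sigma_1+\sigma_2+\sigma_3)^2=3+2\sum_{i<j}\sigma_i\sigma_j.$$
Each $M_i\cup M_j$ is a disjoint union of cycles. Products of $2\times2$ transfer matrices therefore compute any marginal in $O(n)$ operations.

Let $\mathcal G=\{\sigma_1=\sigma_2=\sigma_3\}$. The displayed square equals $1+8\cdot\mathbf 1_{\mathcal G}$, so $p\le9\cdot2^{-n}$. Since $H$ is bipartite, each $\sigma_i\sigma_j$ is the sign of a bilinear form over $\mathbb F_2$ and has non-negative uniform mean. From $\mathbf 1_{\mathcal G}=\frac14(1+\sum_{i<j}\sigma_i\sigma_j)$, the uniform measure of $\mathcal G$ is at least $\frac14$. Hence $p(\mathcal G)\ge\frac34$.

For any balanced cut, two matchings $M_i,M_j$ together contain at least $2t/3$ of the edges from (5). By (9), $\tau=\sigma_i\sigma_j$ satisfies the hypothesis of Lemma A.4. So $p$ has distance at least $\frac14-2^{-\Omega(n)}$ from every $2^{\kappa n/10}$-mixture.

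Take $\gamma=\kappa/20$. By Lemma A.3, each model in the theorem has a marginal on one copy of every variable that is such a mixture. The same marginal of $p^{(2)}$ is $p$. ∎

**Proof of Theorem 6.** (1) Give vertex $v$ a variable $(x_v,z_v)\in\{0,1\}^2$, and let
$$\psi(x,z)=\sigma_1(x)\sigma_2(x)+(-1)^{\sum_vz_v}\,\sigma_3(x).$$
The first term is an MPS of rank at most four, with the variables ordered along the cycles of $M_1\cup M_2$. The second is an MPS of rank two. Use the respective input layers
$$\bigl([x_v=a]/\sqrt2\bigr)_{a=0,1}\qquad\text{and}\qquad\bigl([x_v=a]\,(-1)^{z_v}/\sqrt2\bigr)_{a=0,1}.$$
These four functions are orthonormal. Put each normalized MPS in canonical form by successive QR decompositions, and join the two with weights $(1,1)/\sqrt2$. The circuit has size $O(n)$, satisfies (U1–4), and computes a multiple of $\psi$.

Its Born distribution is uniform on $\mathcal G=\{\tau=1\}$, where $\tau=(-1)^{\sum_vz_v}\sigma_1\sigma_2\sigma_3$. This set has uniform measure $\frac12$. The factor in $z$ has operator norm $2^{n/2}$ across any cut. By (5) and (9), $\tau$ has norm at most $2^{-t/2}4^{n/2}$ across every balanced cut. Lemmas A.3(a) and A.4 give the claim.

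(2) Take $p\propto\sum_j(1+\sigma_j)$. Each summand is twice the indicator of a parity condition that can be checked along $M_j$ with constant memory. So $p$ has a monotone PC of size $O(n)$.

For any balanced cut, choose at least $t/3$ separated cut edges in one matching, and set all variables outside these edges to zero. The restriction of $p$ is proportional to $5+(-1)^{\langle a,b\rangle}$. Hence $p$ has rank at least $2^{t/3}-1$ across every balanced cut.

Now let $c$ satisfy (U1) and (U4) over binary domains, and descend from the output through heavy inputs. There are two cases.

- All large sum layers encountered have a single input. We then reach a balanced layer, across whose cut $c$ has rank at most $|c|$.
- We reach a large sum layer with several inputs. By (U1), each variable has at most two input functions. By (U4), the layer has exactly two inputs, and each uses one function per variable. Its units thus lie in the span of two fully factorized functions. Across a cut with one side consisting of $n/2$ variables of its scope, $c$ has rank at most two.

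In both cases $p_c$ has rank at most $\max(4,|c|^2)$ across some balanced cut. So $p_c=p$ forces $|c|=2^{\Omega(n)}$. ∎

### A.7 A Lower Bound Without (U4)

For intervals of even length, define
$$f_{i,j}=[x_i=x_j]\,f_{i+1,j-1}+\sum_l w_{i,l,j}\,f_{i,l}\,f_{l+1,j}.$$
The sum ranges over splits into two nonempty intervals of even length, and the empty interval has value one. Raz and Yehudayoff (2008) show that, with indeterminate weights, $f=f_{1,n}$ has rank $2^{n/2}$ across every cut into equal halves. The same then holds for generic positive weights, which give a monotone circuit of size $O(n^3)$. It follows that
$$\text{for }|T|\le n/2,\text{ the }2^{|T|}\text{ restrictions of }f\text{ by assignments to }T\text{ are linearly independent.}\tag{10}$$
This property is invariant under invertible changes of basis on individual variables.

**Proof of Theorem 7.** Let $c$ compute $f$ under (U1) and (U2). A sum layer with several inputs has exactly two. For some variable $X$, each of them uses a single input function over $X$, and these two functions are orthonormal. Change the basis of every such variable so that they become $[X=0]$ and $[X=1]$. The layer is now a *decision* on $X$, and $X$ is not decided again below it.

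Let $k=\lfloor n/8\rfloor$. Follow heavy paths, stopping also after $k$ decisions. Suppose a path makes the partial assignment $\rho$ and ends at a layer $\ell$ with scope $S$. Under $\rho$, all branches rejected along the path vanish. Hence, for every assignment $w$ to $\bar S$ consistent with $\rho$,
$$f|_{\rho,w}\text{ lies in the span of the units of }\ell\text{ restricted by }\rho.\tag{11}$$

**Case (i): some path ends at a layer that is not large.** By (11), the rank of $f|_\rho$ across $(S,\bar S)$ is at most the number of units in $\ell$. Let $T$ be the smaller side together with the variables assigned by $\rho$.

If $|T|\le n/2$, then (10) shows that this rank is at least $2^{n/4-k}$. Otherwise, move at most $k$ unassigned variables out of $T$ so that $|T|=n/2$. This changes the rank by a factor of at most $2^k$, so the original rank is at least $2^{n/2-2k}$. In either case $\ell$ has at least $2^k$ units.

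**Case (ii): all paths end at large layers.** There are then $2^k$ paths. We show that the number ending at a layer $\ell$ is at most its number of units.

By (10) and (11), $\ell$ is not identically zero. Let $T\subseteq S$ be the variables that are constant on the union of the supports of its units. If a path to $\ell$ decides a variable of $S$, that variable lies in $T$ and receives its constant value. Conversely, the path decides every variable in $T$. Otherwise, giving an undecided variable of $T$ its other value would make $f|_\rho$ vanish, contradicting (10).

All paths to $\ell$ therefore make the same decisions inside $S$, and $|T|\le k$. Two distinct paths disagree on the variable at which they diverge, so that variable lies in $\bar S$. Extend each path's assignment to all of $\bar S$. This gives distinct assignments to $\bar S\cup T$, a set of at most $n/4+k\le n/2$ variables.

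By (10), the corresponding restrictions of $f$ are linearly independent. By (11), they lie in one space whose dimension is at most the number of units in $\ell$. Summing over layers gives $|c|\ge2^k$. ∎

## B Related Work

**Expressiveness of squared circuits.** Exact separations among monotone, squared and sum-of-squares circuits appear in Loconte et al. (2024; 2025) and Wang and Van den Broeck (2025). Gonçalves and Zuidberg Dos Martires (2026) separate non-structured PUnCs from structured PUnCs and from monotone PCs. Non-structured PUnCs are the most succinct class in their map. To our knowledge, Theorems 5 and 6 give the first exponential separations of tractable models from that class. Leland and Choi (2025) separate deterministic from general monotone PCs under approximation.

**Ideas borrowed in the proofs.** The decomposition (4) is standard for monotone and Boolean circuits (Martens and Medabalimi, 2014; Bova et al., 2016). The function $(1-e(y))^2$ was used by Loconte et al. (2024), and Cavalar et al. (2026) prove a $2^{\Omega(n)}$ monotone lower bound for it. Lemma A.2 is a covering bound of the same kind. The new step in Theorem 4 is the treatment of the unconstrained signed sub-circuits.

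Ambainis et al. (2003) prove a quantum advantage for approximate sampling across one fixed cut. Lemma A.1 is related to the gap-Hamming lower bounds of Chakrabarti and Regev (2012) and Sherstov (2012), from which we take the idea of finding many nearly independent directions in a large set. Lemma A.4 adapts the discrepancy method to non-negative matrices of low rank. The path counting in Theorem 7 is a linear-algebraic version of a classical argument for read-once branching programs (Simon and Szegedy, 1993).
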